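# Online Optimization of Switched LTI Systems with Optimal Dwell Time, Decay Rate, and Tracking Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when output feedback can steer a switched linear system along the solution of a time-varying steady-state optimization problem. For smooth costs that satisfy the Polyak–Łojasiewicz inequality with condition number $\kappa$, the gradient-flow theorem of Bianchin, Poveda and Dall'Anese requires an average dwell time of order at least $\kappa\ln\kappa$. It certifies a decay rate of order at most $1/\kappa$ and a tracking gain of order at least $\kappa^{5/2}$. We show that the cost need not affect the dwell time or the rate: robust exponential tracking is possible exactly when the plant can be robustly stabilized, and the supremal rates coincide. If all modes are controllable and observable, every positive dwell time and every rate are feasible, even with unstable modes and unmeasured switching. The tracking gain is $O(\kappa)$ in general and $O(\sqrt\kappa)$ for convex costs, and both orders are optimal. Finally, we determine how the best worst-case gain grows as the dwell time vanishes. Under arbitrary unmeasured switching it has order $\sqrt\kappa\ln\kappa$ for convex costs, and we find the leading constant.

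## 1. Introduction

This paper concerns switched plants with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$:
$$\dot x=A_\sigma x+B_\sigma u+E_\sigma\omega_t+f,\qquad y=Cx+D\omega_t+g. \tag{1}$$
Here $\sigma$ switches among $S$ modes, $\omega_t$ is an unknown disturbance, and $f,g$ are process and measurement noise. The plant should follow the solution of
$$\min_{u,x,y}\ \phi_u(u)+\phi_y(y)\quad\text{s.t.}\quad A_\sigma x+B_\sigma u+E_\sigma\omega_t=0,\quad y=Cx+D\omega_t. \tag{2}$$

For a single mode, the standard solution is the gradient controller
$$\dot u=-\eta\big(\nabla\phi_u(u)+G^{\mathsf T}\nabla\phi_y(y)\big), \tag{3}$$
where $G$ is the steady-state gain and $\eta$ is small [2, 3]. Bianchin, Poveda and Dall'Anese [1] extended this design, and a restarted accelerated version of it, to switched plants. Their main result [1, Thm. 3.1] is exponential input-to-state stability with respect to $\dot\omega_t$, for small gains and a large average dwell time. An extension to constrained problems, under slow switching or a common Lyapunov function, is discussed in [4]. In [1] the dwell time must be long compared with the time constant of the controller, so it grows with the condition number of the cost.

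Later work has relaxed the small-gain requirement for plants without switching. Belgioioso et al. [5] trade the gain against the sampling period. Bianchi and Dörfler [6] allow any gain under a dominance condition. Closest to our design, Yousefi and Simpson-Porco [7] feed the gradient flow with an estimate of the steady-state output, which turns the loop into a cascade. They treat one stable plant, constant disturbances and strongly convex costs with input constraints, and their estimator needs a dynamic model. Under unmeasured switching, the active model is not available.

We adopt the cascade idea of [7], and give an estimator that needs neither a dynamic model nor the switching signal. Its error is independent of the size of the plant transient. This leads to a necessary and sufficient condition for exponential tracking in which the cost does not appear (Theorem 3.1). The condition holds for every positive dwell time when the modes are controllable and observable (Theorem 3.2).

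It is then natural to ask whether a dwell time is still useful when the plant is stable under arbitrary switching. We show that it is: fast switching can disguise a transient as a disturbance. Theorem 3.3 quantifies this effect by matching upper and lower bounds, jointly in the dwell time and the condition number. We are not aware of earlier necessary and sufficient conditions, or matching lower bounds, for online optimization of switched plants.

## 2. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. All signals are Borel measurable, $f$ is locally integrable, and $g$ is locally bounded.

### 2.1 Switching Signals and Controllers

For $\tau_d>0$ and an integer $N_0\ge1$, let $\Sigma(\tau_d,N_0)$ be the set of right-continuous switching signals with at most $N_0+(t-s)/\tau_d$ switches in each interval $(s,t]$. This is the average dwell-time condition of [8]. The value $\tau_d=0$ stands for arbitrary switching, with finitely many switches in bounded intervals.

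A *controller* is a causal map $y\mapsto u$ between locally bounded signals with the following regularity. There are times $0=s_0<s_1<\dots\to\infty$ such that, once $y$ is fixed on $[0,s_i]$, the input on $[s_i,s_{i+1})$ is a Lipschitz function of $y$ on that interval, in the supremum norm. By Picard iteration, closed-loop solutions exist globally and are unique. The class contains both controllers of [1] and all periodically sampled laws, continuous or not. A controller may also read $\sigma$ causally. If it does not, we call it *blind*.

**Definition 1.** The plant is *$\lambda$-stabilizable* on $\Sigma(\tau_d,N_0)$ if there are a controller $\mathcal K$ and a constant $M$ such that the solution of
$$\dot\xi=A_\sigma\xi+B_\sigma w+f,\qquad w=\mathcal K(C\xi+g)$$
satisfies, for all $\sigma\in\Sigma(\tau_d,N_0)$ and all $\xi(0),f,g,t$,
$$|\xi(t)|+|w(t)|\le M\Big(e^{-\lambda t}|\xi(0)|+\int_0^te^{-\lambda(t-s)}|f(s)|\,ds+\sup_{s\le t}e^{-\lambda(t-s)}|g(s)|\Big). \tag{4}$$

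In particular, $\mathcal K=0$ gives (4) with rate $\lambda_0>0$ whenever the transition matrix satisfies, for all admissible $\sigma$,
$$|\Phi_\sigma(t,s)|\le Me^{-\lambda_0(t-s)},\qquad t\ge s\ge0. \tag{5}$$

### 2.2 Problem Statement

**Assumption 1.** Each $A_\sigma$ is invertible, and $X:=-A_\sigma^{-1}B_\sigma$ and $Z:=-A_\sigma^{-1}E_\sigma$ do not depend on $\sigma$.

This is the common-equilibrium assumption of [1], without stability of the modes. Put $G:=CX$, $H:=CZ+D$ and $d_t:=H\omega_t$. Then (2) amounts to minimizing $\phi(\cdot,d_t)$, where
$$\phi(u,d):=\phi_u(u)+\phi_y(Gu+d).$$

**Assumption 2.** The gradients of $\phi_u$ and $\phi_y$ are Lipschitz with constants $\ell_u$ and $\ell_y$. There are $\mu>0$ and a set $\mathcal D\subset\mathbb R^p$ meeting the range of $H$ such that, for each $d\in\mathcal D$, the function $\phi(\cdot,d)$ has a unique minimizer $u^*(d)$ and
$$|\nabla_u\phi(u,d)|^2\ge2\mu\big(\phi(u,d)-\phi(u^*(d),d)\big)\quad\text{for all }u.$$

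**Assumption 3.** The disturbance is locally absolutely continuous, and $d_t\in\mathcal D$ for all $t$.

Let $u_t^*:=u^*(d_t)$ and $x_t^*:=Xu_t^*+Z\omega_t$. The tracking error is $\tilde z:=(x-x_t^*,\,u-u_t^*)$. We measure the perturbations by
$$W(t):=\int_0^te^{-\lambda(t-s)}\big(|\dot\omega_s|+|f(s)|\big)\,ds+\sup_{s\le t}e^{-\lambda(t-s)}|g(s)|.$$
Without noise, $W(t)\le\lambda^{-1}\sup_{s\le t}|\dot\omega_s|$, and this supremum is the quantity used in [1].

**Problem 1.** Given $\lambda>0$, find constants $c_0,c_1$ and, for each $u_0\in\mathbb R^m$, a controller with $u(0)=u_0$, such that
$$|\tilde z(t)|\le c_0e^{-\lambda t}|\tilde z(0)|+c_1W(t) \tag{6}$$
for all $t$, $x(0)$, $f$, $g$, all $\sigma\in\Sigma(\tau_d,N_0)$, and all disturbances satisfying Assumption 3.

## 3. Main Results

Let $\ell:=\ell_u+\ell_y|G|^2$ and $\kappa:=\ell_y/\mu$. Our bounds involve the constants
$$(L,\beta):=\begin{cases}(\sqrt\kappa,\ 1)&\text{if }\phi_u\text{ and }\phi_y\text{ are convex},\\ (|G|\kappa,\ \sqrt{\ell/\mu})&\text{otherwise.}\end{cases} \tag{7}$$

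### 3.1 Feedback Control via Extrapolated Gradient Flows

Let $\tau_d>0$, let $\mathcal K$ satisfy (4) with rate $\lambda_0$, and fix $\lambda\in(0,\lambda_0)$. With $\bar b:=\max_\sigma|B_\sigma|$, choose $\delta>0$ such that
$$\delta\le\min\{\tfrac12,\tau_d\},\qquad 2M\bar b\,\delta\le1-e^{-(\lambda_0-\lambda)}. \tag{8}$$
The second condition is not needed if $\mathcal K=0$. Let $\Lambda$ bound all $|A_\sigma|$ and $|A_\sigma^{-1}|$, and set
$$J:=2N_0+3,\qquad h:=\min\Big\{\frac1\Lambda,\frac{\delta}{2nJ}\Big\},\qquad R:=\Big(\frac{16\Lambda}h\Big)^n.$$
The controller has three parts.

*Estimator.* On each *hold interval* $[j,j+\delta)$, $j=0,1,\dots$, the input is held at a constant value $v$, specified below. Take $J$ consecutive windows of length $2nh$ in $[j,j+\delta]$. For the window starting at $s$, form $r_i:=y(s+ih)-Gv$ for $0\le i\le 2n$, and solve the convex program
$$\min_{a\in\mathbb R^{n+1},\ d\in\mathbb R^p}\ \max_{0\le l\le n}\Big|\sum_{i=0}^na_ir_{i+l}-d\Big|\quad\text{s.t.}\quad\sum_i a_i=1,\quad\sum_i|a_i|\le R. \tag{9}$$
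Select the minimizer of least norm. For $t\in[j+\delta,j+1+\delta)$, let $\hat d(t)$ be the coordinatewise median of the $J$ resulting values of $d$. On $[0,\delta)$, let $\hat d:=y(0)-Gu_0$.

*Gradient flow.* Let $\zeta=u_0$ on $[0,\delta]$, and afterwards
$$\dot\zeta=-\eta\big(\nabla\phi_u(\zeta)+G^{\mathsf T}\nabla\phi_y(G\zeta+\hat d)\big). \tag{10}$$

*Input.* With $\mathbf 1_{\mathcal H}$ the indicator of the hold intervals, set
$$v(t):=\zeta(\lfloor t\rfloor),\qquad w:=\mathcal K(y-Gv-\hat d),\qquad u:=v+(1-\mathbf 1_{\mathcal H})\,w. \tag{11}$$
This is a controller in the sense of Section 2.1, because $v$ and $\hat d$ change only at the times $j$ and $j+\delta$.

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $\tau_d>0$.*

*a) Suppose the plant is $\lambda_0$-stabilizable on $\Sigma(\tau_d,N_0)$. For every $\lambda\in(0,\lambda_0)$ and every $\eta\ge4\lambda/\mu$, the controller (9)–(11) guarantees*
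$$|\tilde z(t)|\le c\,\beta_\eta\Big(e^{-\lambda t}|\tilde z(0)|+(1+L)\,W(t)\Big),\qquad\beta_\eta:=1+\beta e^{-\mu\eta/8}, \tag{12}$$
*where $c$ is independent of the costs and of $\eta$. The controller is blind if $\mathcal K$ is.*

*b) Conversely, if Problem 1 has a solution with rate $\lambda$, then the plant is $\lambda$-stabilizable on $\Sigma(\tau_d,N_0)$. A blind solution yields a blind stabilizer.*

Thus tracking and stabilization admit the same dwell times and have the same supremal rate. There is no upper limit on $\eta$. Small gains are also allowed, since part a) applies with $\lambda$ replaced by $\min\{\lambda,\mu\eta/4\}$. We have $\beta_\eta\le2$ for convex costs, and for all costs once $\eta\ge(4/\mu)\ln(\ell/\mu)$. Example 1 below shows that linear growth in $L$ is unavoidable in both cases of (7).

**Remark 1 (comparison with [1]).** The hypotheses of [1, Thms. 3.1 and 3.3] imply those of part a) with $\mathcal K=0$. Let $a$ and $b=\min_\sigma b_\sigma$ be the constants defined there. After rescaling by their weights, the Lyapunov matrices of [1] satisfy
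$$A_\sigma^{\mathsf T}P_\sigma+P_\sigma A_\sigma\preceq-bP_\sigma,\qquad P_\sigma\preceq aP_{\sigma'}.$$
Along free motions, $x^{\mathsf T}P_\sigma x$ therefore decays at rate $b$ and grows by at most a factor $a$ at each switch. The condition $\tau_d>\ln a/b$ of [1] then gives (5) with $\lambda_0=(b-\ln a/\tau_d)/2$, which exceeds the rate certified there.

For a fixed plant with $G,H\neq0$ and fixed Lyapunov matrices, [1, Thm. 3.1] has $\eta=O(1/\ell_y)$, $b=O(1/\kappa)$ and $a\ge\ell/\mu$. Its gain is at least a constant times $\sqrt a\,\ell_y/(\eta\mu^2)$. As $\kappa\to\infty$, the two results compare as follows.

| | [1, Thm. 3.1] | Theorem 3.1 |
|---|---|---|
| Modes | Hurwitz | invertible, plant stabilizable |
| Controller gain | $O(1/\ell_y)$ | no upper limit |
| Dwell time | $\Omega(\kappa\ln\kappa)$ | that of stabilization |
| Certified rate | $O(1/\kappa)$ | any rate below that of stabilization |
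| Certified tracking gain | $\Omega(\kappa^{5/2})$ | $O(\kappa)$, and $O(\sqrt\kappa)$ if convex |

**Remark 2 (model information and origins of the design).** When $\mathcal K=0$, the controller uses only $G$, the cost gradients, a lower bound on $\tau_d$, and upper bounds on $n$, $\Lambda$ and $N_0$. It needs no dynamic model, even for a single mode. Program (9) is a variant of minimal polynomial extrapolation [9], with an $\ell_1$ bound on the coefficients as in [10]. Medians of redundant estimates are used in resilient estimation [11], and alternating estimation and control phases in periodic control [12].

**Remark 3 (merely convex costs).** Suppose $\omega$ is constant, $f=g=0$ and $\mathcal K=0$. Step 1 of the proof, which does not use Assumption 2, gives $\hat d=d$ from time $\delta$ on. One may then replace (10) by
$$\ddot\zeta+\tfrac3{t-\delta}\dot\zeta+\nabla_u\phi(\zeta,\hat d)=0,\qquad\dot\zeta(\delta)=0.$$
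For a convex cost with Lipschitz gradient and a minimizer $u^*$, this flow has cost error at most $2|u_0-u^*|^2/(t-\delta)^2$ [13]. Hence $\phi(u(t),d)-\min\phi(\cdot,d)=O(1/t^2)$ under switching, without the residual of [1, Thm. 3.2]. We make no robustness claim for this variant.

The next result identifies the plants for which no restriction on the dwell time or the rate remains.

**Theorem 3.2.** *Let Assumptions 1–3 hold, and fix any $\tau_d>0$ and $N_0\ge1$. Problem 1 is solvable for every $\lambda>0$ if and only if each $(A_\sigma,B_\sigma)$ is controllable and each $(A_\sigma,C)$ is observable. In that case, for every $\lambda>0$, a blind controller achieves (12).*

### 3.2 The Optimal Tracking Gain under Fast Switching

The constant $c$ in (12) can be large, and it grows as $\tau_d\to0$. We now show that such growth is inherent. Fix $N_0\ge8$, set $f=g=0$, and define
$$\gamma(\tau_d):=\inf_{\text{blind controllers}}\ \sup\ \limsup_{t\to\infty}|u(t)-u_t^*|.$$
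The supremum is over all $x(0)$, all $\sigma\in\Sigma(\tau_d,N_0)$, and all admissible disturbances with $|\dot\omega_t|\le1$. The controllers may know the costs and the matrices of all modes.

We say that the plant has *output order at most $\nu$* if $C\chi(A_\sigma)=0$ for all $\sigma$, for some real polynomial $\chi$ of degree $\nu\geq1$ with $\chi(0)\ne0$. By the Cayley–Hamilton theorem, $\nu=nS$ always works.

**Theorem 3.3.** *Let Assumptions 1–3 hold with $\phi_u,\phi_y$ convex, so that $L=\sqrt\kappa$.*

*a) Suppose (5) holds under arbitrary switching and the plant has output order at most $\nu$. There are $c,L_0$, independent of the costs, such that for all $L\ge L_0$ and $\tau_d\in(0,1]$,*
$$\gamma(\tau_d)\le cL\min\{\ln L,\ \tau_d^{1-\nu}\}.$$
*Moreover, $\gamma(0)\le(|H|/\lambda_0+o(1))\,L\ln L$ as $L\to\infty$.*

*b) For each $\nu\ge3$ there are such a plant, with $\nu+2$ states, six modes and $|H|=\lambda_0=1$, a family of convex quadratic costs with $L\to\infty$, and $c'>0$, such that for all large $L$ and all small $\tau_d>0$,*
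$$\gamma(\tau_d)\ge c'L\min\{\ln L,\ \tau_d^{1-\nu}\}.$$
*Moreover, $\gamma(0)\ge(1-o(1))\,L\ln L$.*

In particular, the hypothesis $\tau_d>0$ cannot be removed from Theorem 3.1 for blind controllers. Letting $L\to\infty$ in part b) also shows that the constant in (12) must grow at least like $\tau_d^{3-n}$ for some plants with $n$ states.

## 4. Proofs

The letter $c$ denotes constants that may change from line to line and never depend on the costs or on $\eta$. We begin with an estimate for the gradient flow.

**Lemma 4.1.** *The map $u^*$ is $L$-Lipschitz on $\mathcal D$. Moreover, let $\mu\eta\ge4\lambda$ and $d\in\mathcal D$, and let $\zeta$ solve (10) on $[s,t]$ with $|\hat d(r)-d|\le\Delta e^{\lambda(t-r)}$ for $r\in[s,t]$. Then*
$$|\zeta(t)-u^*(d)|\le\beta e^{-\mu\eta(t-s)/2}|\zeta(s)-u^*(d)|+\sqrt2\,L\Delta .$$

*Proof.* Write $u^*=u^*(d)$ and $\phi^*=\phi(u^*,d)$. The Polyak–Łojasiewicz inequality implies $\phi(u,d)-\phi^*\ge\frac\mu2|u-u^*|^2$ for all $u$ [14]. We construct a function $V$ of $\zeta$ such that, for every signal $\hat d$,
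$$|\zeta-u^*|^2\le V\le\beta^2|\zeta-u^*|^2,\qquad\dot V\le-\mu\eta V+\mu\eta L^2|\hat d-d|^2. \tag{13}$$

In the general case take $V=\frac2\mu(\phi(\zeta,d)-\phi^*)$. The gradient in (10) differs from $\nabla_u\phi(\zeta,d)$ by at most $\mu L|\hat d-d|$. Young's inequality gives
$$\tfrac{d}{dt}\phi(\zeta,d)\le-\tfrac\eta2|\nabla_u\phi(\zeta,d)|^2+\tfrac\eta2\mu^2L^2|\hat d-d|^2,$$
and Assumption 2 yields (13).

In the convex case take $V=|\zeta-u^*|^2$, and argue as for gradients evaluated at shifted points [15]. With $\hat y=G\zeta+\hat d$, convexity and smoothness give
$$\phi_y(Gu^*+d)\ge\phi_y(\hat y)+\nabla\phi_y(\hat y)^{\mathsf T}\big(G(u^*-\zeta)+d-\hat d\big),$$
$$\phi_y(G\zeta+d)\le\phi_y(\hat y)+\nabla\phi_y(\hat y)^{\mathsf T}(d-\hat d)+\tfrac{\ell_y}2|d-\hat d|^2 .$$
Subtracting, and using the convexity of $\phi_u$, we obtain
$$\nabla_u\phi(\zeta,\hat d)^{\mathsf T}(\zeta-u^*)\ge\phi(\zeta,d)-\phi^*-\tfrac{\ell_y}2|d-\hat d|^2\ge\tfrac\mu2V-\tfrac{\ell_y}2|d-\hat d|^2 .$$
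This gives (13).

Now integrate (13) and use $\mu\eta\int_0^\infty e^{-(\mu\eta-2\lambda)r}dr\le2$ to obtain the stated bound. For the Lipschitz property, apply (13) to the constant solution $\zeta\equiv u^*(d')$, $\hat d\equiv d'\in\mathcal D$. ∎

### 4.1 Proof of Theorem 3.1

Define
$$\mathcal E[s,t]:=\int_s^t(|\dot\omega|+|f|)+\sup_{[s,t]}|g|,\qquad P(t):=\beta_\eta\big(e^{-\lambda t}|\tilde z(0)|+(1+L)W(t)\big).$$
Both $e^{\lambda t}W(t)$ and $e^{\lambda t}P(t)$ are nondecreasing. For $s\le t$,
$$\mathcal E[s,t]\le e^{\lambda(t-s)}W(t),\qquad|d_s-d_t|\le|H|e^{\lambda(t-s)}W(t). \tag{14}$$

**Step 1 (the estimator).** Consider a window $[s,s+2nh]\subset[j,j+\delta]$ with no switch in its interior, and let $A$ be the active state matrix. On this window, $\tilde x:=x-Xv-Z\omega$ satisfies $\dot{\tilde x}=A\tilde x+f-Z\dot\omega$. Since $y-Gv=d_t+C\tilde x+g$,
$$r_i=d_j+Ce^{ihA}\tilde x(s)+\epsilon_i,\qquad|\epsilon_i|\le\epsilon:=c\,\mathcal E[j,j+\delta]. \tag{15}$$

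Each eigenvalue $\alpha$ of $A$ satisfies $h/\Lambda\le|\alpha h|\le1$. Hence
$$1+|e^{\alpha h}|\le4,\qquad|1-e^{\alpha h}|\ge(3-e)|\alpha h|\ge\frac h{4\Lambda}.$$
It follows that the coefficient vector $a$ of the polynomial $\det(zI-e^{hA})/\det(I-e^{hA})$ is feasible in (9). By the Cayley–Hamilton theorem it annihilates the middle term of (15). So $(a,d_j)$ has objective value at most $R\epsilon$, and the same holds for the selected minimizer $(a',d')$.

Now consider the double sum $\sum_{i,l=0}^na_ia'_lr_{i+l}$. Summing first over $i$ shows that it lies within $R^2\epsilon$ of $d_j$. Summing first over $l$ shows that it lies within $R^2\epsilon$ of $d'$. Therefore
$$|d'-d_j|\le2R^2\epsilon,$$
whatever the size of $\tilde x(s)$.

Since $\delta\le\tau_d$, at most $N_0+1$ of the $2N_0+3$ windows have a switch in their interior. The bound above thus holds for a strict majority of the windows, and hence for each coordinate of the median. Together with (14), this gives
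$$|\hat d(t)-d_t|\le cW(t),\qquad t\ge\delta. \tag{16}$$
On $[0,\delta)$, the definition of $\hat d$ gives $|\hat d(t)-d_t|\le c(|\tilde z(0)|+W(t))$. So $|\hat d(t)-d_t|\le cP(t)$ for all $t$.

**Step 2 (the reference input).** Fix an integer $j\ge1$. By (14) and (16), $|\hat d(r)-d_j|\le ce^{\lambda(j-r)}W(j)$ on $[\delta,j]$. Also,
$$|u_0-u_j^*|\le|\tilde z(0)|+L|H|e^{\lambda j}W(j).$$
Since $j-\delta\ge\frac12$ and $\mu\eta\ge4\lambda$, we have $e^{-\mu\eta(j-\delta)/2}\le e^{-\mu\eta/8}e^{-\lambda(j-\delta)}$. Lemma 4.1 with $d=d_j$ now gives $|\zeta(j)-u_j^*|\le cP(j)$. This bound is trivial for $j=0$.

For $t\in[j,j+1)$ we have $P(j)\le e^\lambda P(t)$ and $|u_j^*-u_t^*|\le L|H|e^\lambda W(t)$. Hence
$$|v(t)-u_t^*|\le cP(t),\qquad t\ge0. \tag{17}$$

**Step 3 (the plant).** By Lemma 4.1, $x_t^*$ is locally absolutely continuous, with $|\dot x_t^*|\le c(1+L)|\dot\omega_t|$ almost everywhere. The error $\xi:=x-x_t^*$ satisfies
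$$\dot\xi=A_\sigma\xi+B_\sigma w+\hat f,\qquad w=\mathcal K(C\xi+\hat g),$$
where
$$\hat f=f-\dot x_t^*+B_\sigma(v-u_t^*)-\mathbf 1_{\mathcal H}B_\sigma w,\qquad\hat g=g+G(u_t^*-v)+d_t-\hat d .$$
Apply (4) with rate $\lambda_0$. Steps 1 and 2, together with $\int_0^te^{-\lambda_0(t-s)}P(s)\,ds\le P(t)/(\lambda_0-\lambda)$, give
$$|\xi(t)|+|w(t)|\le cP(t)+M\bar b\int_0^te^{-\lambda_0(t-s)}\mathbf 1_{\mathcal H}(s)|w(s)|\,ds .$$

Let $Y(t):=\sup_{s\le t}e^{\lambda s}(|\xi(s)|+|w(s)|)$, which is finite. Each interval of unit length meets the hold intervals in measure at most $\delta$. By (8),
$$Y(t)\le ce^{\lambda t}P(t)+\frac{M\bar b\,\delta}{1-e^{-(\lambda_0-\lambda)}}\,Y(t)\le ce^{\lambda t}P(t)+\tfrac12Y(t).$$
If $\mathcal K=0$, the last term is absent. In either case $|\xi|+|w|\le cP$. Since $|\tilde z|\le|\xi|+|w|+|v-u_t^*|$, inequality (17) proves part a).

**Step 4 (the converse).** Fix a constant admissible disturbance, with optimal triple $(x^*,u^*,y^*)$. Let $\mathcal C$ solve Problem 1 for $u_0=u^*$, and set $\mathcal K(y):=\mathcal C(y+y^*)-u^*$. With $\xi=x-x^*$ and $w=u-u^*$, the closed loop is that of Definition 1, and $\tilde z(0)=(\xi(0),0)$. So (6) implies (4). ∎

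### 4.2 Proof of Theorem 3.2

By Theorem 3.1, it suffices to characterize the plants that are $\lambda$-stabilizable for all $\lambda$. In this proof $\mathcal E$ involves only $f$ and $g$.

**Step 1 (a periodic controller).** We cycle through deadbeat controllers for the individual modes, following the approach to simultaneous stabilization of Khargonekar, Poolla and Tannenbaum [16]. Sampling with a zero-order hold preserves controllability and observability for all sufficiently small periods [17, Ch. 3]. Choose such a period $h'$, common to all modes, with $\Theta:=2nSh'\le\tau_d/2$.

The *block* for mode $i$ lasts $2n$ periods. During the first $n$ periods it applies $w=0$ and records $n$ output samples. From these it computes the current state by a linear formula that is exact for mode $i$ without noise. During the last $n$ periods it applies inputs, linear in this estimate, that would steer the estimate to zero in mode $i$. No data are passed between blocks.

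A *cycle* consists of the blocks $1,\dots,S$, and $\mathcal K$ repeats this cycle of length $\Theta$. This controller is linear and blind.

**Step 2 (sufficiency).** For every switching signal and every $t$ in a cycle starting at $s$, Grönwall's inequality gives
$$|\xi(t)|+|w(t)|\le c\big(|\xi(s)|+\mathcal E[s,t]\big). \tag{18}$$
Suppose the cycle has no switch in its interior. Without noise, the block of the active mode brings $\xi$ to zero, and later blocks keep it there. By linearity,
$$|\xi(s+\Theta)|\le c\,\mathcal E[s,s+\Theta]. \tag{19}$$

Any $Q:=2N_0+1$ consecutive cycles contain at most $N_0+Q/2<Q$ switches, so one of them satisfies (19). Let $T:=(Q+1)\Theta$. For $t\ge T$, the interval $[t-T,t]$ contains such a cycle. Applying (18) at most $Q+1$ times after it gives
$$|\xi(t)|+|w(t)|\le c\,\mathcal E[t-T,t].$$
For $t<T$, (18) gives the bound $c(|\xi(0)|+\mathcal E[0,t])$. Hence (4) holds for every $\lambda$, with $M=ce^{\lambda T}$.

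**Step 3 (necessity).** Suppose (4) holds, and take $\sigma$ constant and $f=g=0$. If $\alpha$ is an uncontrollable eigenvalue, a nonzero linear functional of $\xi$ evolves as $e^{\alpha t}$. Hence $\lambda\le-\operatorname{Re}\alpha$.

Next, (4) with zero data gives $\mathcal K(0)=0$. So the solution from any unobservable initial state has $w=0$, and an unobservable eigenvalue limits $\lambda$ in the same way. ∎

### 4.3 Proof of Theorem 3.3

Steps 1 and 2 prove part a), with $\eta=4\lambda_0/\mu$ and Lemma 4.1 applied with $\lambda=\lambda_0$. Steps 3–6 prove part b). In this proof the constants are also independent of $\tau_d$.

**Step 1 (the bound $cL\tau_d^{1-\nu}$).** Use the controller of Section 3.1 with $\mathcal K=0$ and a simpler estimator. Let $\alpha_1,\dots,\alpha_\nu$ be the roots of $\chi$. Take windows of length $\nu h$, where $h$ is a fixed small multiple of $\tau_d$ such that $\delta:=\nu Jh\le\tau_d/2$ and all $|\alpha_ih|\le1$. Replace the solution of (9) by $\sum_{i=0}^\nu a_ir_i$, where
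$$a(z)=\sum_{i=0}^\nu a_iz^i:=\prod_{i=1}^\nu\frac{z-e^{\alpha_ih}}{1-e^{\alpha_ih}},\qquad\sum_i|a_i|\le ch^{-\nu}.$$
The function $\alpha\mapsto a(e^{h\alpha})$ is $\chi(\alpha)$ times an entire function. Hence $Ca(e^{hA_\sigma})=0$ for every mode.

On a window without switches, (15) holds with $d_s$ in place of $d_j$ and with $|\epsilon_i|\le ch$. The median argument then gives $|\hat d(t)-d_t|\le ch^{1-\nu}$ for $t\ge\delta$.

Apply Lemma 4.1 on $[\delta,j]$ with $d=d_j$ and $\Delta=ch^{1-\nu}$. The initial term vanishes as $j\to\infty$, since $u_j^*$ grows at most linearly. Within each unit interval, $u_t^*$ moves by at most $L|H|$. Hence $\gamma(\tau_d)\le cL\tau_d^{1-\nu}$.

**Step 2 (the bound of order $L\ln L$).** As in sampled-data designs [5], we let the plant settle between updates. Put
$$\varepsilon:=\frac1{L\ln L},\qquad T:=\frac{\ln(1/\varepsilon)}{\lambda_0},\qquad t_j:=jT.$$
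Run (10) from time zero with $\hat d:=y-Gu$, and apply $u=\zeta(t_j)$ on $[t_j,t_{j+1})$. Let
$$\tilde x:=x-Xu-Z\omega,\qquad U_j:=|u(t_j)-u^*_{t_j}|,\qquad V_j:=|\tilde x(t_j)|.$$

For $r\in[t_j,t_{j+1})$, (5) gives $|\tilde x(r)|\le Me^{-\lambda_0(r-t_j)}V_j+c$. Since $\hat d(r)-d_r=C\tilde x(r)$,
$$|\hat d(r)-d_{t_{j+1}}|\le c(\varepsilon V_j+1)e^{\lambda_0(t_{j+1}-r)}.$$
Lemma 4.1 and the jump of $\tilde x$ at $t_{j+1}$ yield
$$U_{j+1}\le\varepsilon(U_j+L|H|T)+cL(\varepsilon V_j+1),$$
$$V_{j+1}\le M\varepsilon V_j+c+|X|\big(U_{j+1}+U_j+L|H|T\big).$$
For large $L$ these imply
$$U_{j+1}\le\frac{c(U_j+V_j)}{\ln L}+cL,\qquad V_{j+1}\le cU_j+\frac{cV_j}{\ln L}+cL\ln L .$$

Thus $Y_j:=U_j+V_j/\sqrt{\ln L}$ satisfies $Y_{j+1}\le cY_j/\sqrt{\ln L}+cL\sqrt{\ln L}$. For large $L$ we conclude that $\limsup_jU_j\le cL\sqrt{\ln L}$. Therefore
$$\gamma(\tau_d)\le\gamma(0)\le L|H|T+cL\sqrt{\ln L}=\big(|H|/\lambda_0+o(1)\big)L\ln L .$$

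**Step 3 (the plant for the lower bound).** The modes are $(s_1,s_2)\in\{-1,0,1\}\times\{0,1\}$, and the dynamics are
$$\begin{aligned}
\dot x_1&=2(u-x_1),&\dot x_2&=-x_2+2s_1(u-x_1),\\
\dot q_1&=-2q_1+s_2x_2,&\dot q_2&=-2q_2+(1-s_2)q_1,\\
\dot q_i&=-2q_i+q_{i-1}\quad(3\le i\le\nu),\qquad&y&=(x_1,\ q_\nu+\omega).
\end{aligned}$$
The common equilibrium is $(u,0,\dots,0)$, so $G=(1,0)^{\mathsf T}$ and $H=(0,1)^{\mathsf T}$. Solving the equations in order gives (5) with $\lambda_0=1$ under arbitrary switching. Since $s_2(1-s_2)=0$, we have $C(A_\sigma+2I)^\nu=0$.

Take $\phi_u=0$ and $\phi_y(y)=\frac12(y_1-ky_2)^2$ with $k\ge1$. Then $\mathcal D=\mathbb R^2$, $\mu=1$, $L=\sqrt{1+k^2}$ and $u_t^*=k\omega_t$.

Fix $\theta\ge1$, $\varepsilon\in(0,\frac12]$ and $\tau\in(0,1]$, and put $\Xi:=k\exp(-\theta/(1-\varepsilon)-6)$. We claim that, for a constant $c_\nu\ge2^{\nu+4}$ depending only on $\nu$,
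$$c_\nu\big(\theta\tau^{\nu-1}+\theta^2/\Xi\big)<\varepsilon\quad\Longrightarrow\quad\gamma(\tau/4)\ge k\theta. \tag{20}$$
Assume the left side, and suppose that some blind controller has worst-case asymptotic error below $k\theta$. We construct two experiments, both starting from the zero state, that it cannot distinguish.

**Step 4 (forcing the input to move).** In the first experiment $\sigma\equiv(0,0)$, so $y=(x_1,\omega)$. Let $b:=\omega-x_1/k$. Define $\omega$ recursively by $\omega_0=0$ and
$$\dot\omega=(1-\varepsilon)\operatorname{sign}b(j)\quad\text{on }[j,j+1),\qquad\operatorname{sign}0:=1.$$
This is well defined by causality. Eventually $|u-k\omega|\le k\theta$. Since
$$\dot b=-2b+\dot\omega-2(u-k\omega)/k,$$
eventually also $|b|\le\theta+1$.

With $\Delta_j:=x_1(j+1)-x_1(j)$, we have $|b(j+1)|\ge|b(j)|+1-\varepsilon-|\Delta_j|/k$. Summing over $Q:=\lceil(\theta+2)/(1-\varepsilon)\rceil$ steps gives
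$$\sum_{i=j-Q}^{j-1}|\Delta_i|\ge k\qquad\text{for all large }j. \tag{21}$$

**Step 5 (storing the motion in $x_2$).** We build the second experiment by applying the same input signal $u$, so that $x_1$ is unchanged. On $[j,j+1]$ let $I(t):=\int_j^te^s\dot x_1(s)\,ds$. Choose a minimizer $t^-$ and a maximizer $t^+$ of $I$. If $t^-\le t^+$, set $s_1=1$ on $[t^-,t^+)$. Otherwise set $s_1=-1$ on $[t^+,t^-)$. Set $s_1=0$ on the rest of $[j,j+1)$.

Since $\frac d{dt}(e^tx_2)=s_1\dot I$, the function $e^tx_2$ stays at or above its value at time $j$. Over the whole interval it increases by $\max I-\min I\ge\max|I|$. Integration by parts gives
$$|\Delta_j|=\Big|e^{-j-1}I(j+1)+\int_j^{j+1}e^{-s}I(s)\,ds\Big|\le e^{-j}\max|I|.$$
So $x_2(t)\ge e^{-t}\sum_{i<j}e^i|\Delta_i|$ on $[j,j+1]$. By (21), there is $t_0$ such that
$$x_2(t)\ge ke^{-Q-1}\ge\Xi\qquad\text{for all }t\ge t_0 .$$

**Step 6 (imitating a disturbance).** Let $\bar\rho:=2^{\nu+3}\theta$. The hypothesis of (20) implies $\Xi\ge2\bar\rho$. For a small slope $\iota>0$, define
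$$\rho(t):=\min\{\iota\max\{t-t_0,0\},\ \bar\rho\},\qquad t_l:=t_0+l\tau\quad(l\in\mathbb Z).$$
Set $s_2=1$ exactly on the pulses $[t_l,t_l+\delta_l)$, $l\ge1$, where $\delta_l$ is determined by
$$\int_{t_l}^{t_l+\delta_l}e^{2(s-t_l)}x_2(s)\,ds=\tau\rho(t_l).$$
Then $\delta_l\le\tau\bar\rho/\Xi\le\tau/2$.

The signal $s_1$ is nonzero on one subinterval per unit period, and $s_2$ on one subinterval per period $\tau$. So $(s,t]$ contains at most
$$2(t-s+2)+2\Big(\frac{t-s}\tau+2\Big)\le8+\frac{4(t-s)}\tau$$
switches, and $\sigma\in\Sigma(\tau/4,N_0)$.

We compare the pulses with impulses. Let $\psi_i(t):=t^{i-1}e^{-2t}/(i-1)!$ for $t\ge0$ and $\psi_i(t):=0$ for $t<0$. Put
$$\bar q_i(t):=\tau\sum_l\rho(t_l)\psi_i(t-t_l).$$
Outside the pulses $q_1=\bar q_1$, and always $0\le\bar q_1\le2\bar\rho$. Consequently
$$\tfrac d{dt}(q_2-\bar q_2)=-2(q_2-\bar q_2)-s_2\bar q_1 .$$
The pulses fill at most a fraction $\bar\rho/\Xi$ of each period. Hence $|q_i-\bar q_i|\le c\theta^2/\Xi$ for $i=2$, and then for all $i\ge2$. Because $\nu\ge3$, we have $\dot q_\nu=q_{\nu-1}-2q_\nu$, and likewise for $\bar q_\nu$. So the same bound holds for $\dot q_\nu-\dot{\bar q}_\nu$.

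The periodic function $\Psi(t):=\tau\sum_{l\in\mathbb Z}\psi_\nu(t-t_l)$ has the Fourier series
$$\Psi(t)=\sum_{j\in\mathbb Z}\frac{e^{2\pi\mathrm ij(t-t_0)/\tau}}{(2+2\pi\mathrm ij/\tau)^\nu},$$
which can be differentiated termwise. For $j\ne0$, the $j$th coefficient has modulus at most $(\tau/(2\pi|j|))^\nu$. It follows that
$$\Psi\ge2^{-\nu-1},\qquad|\dot\Psi|\le\tau^{\nu-1}.$$
Since $\rho$ is $\iota$-Lipschitz,
$$|\bar q_\nu-\rho\Psi|+|\dot{\bar q}_\nu-\rho\dot\Psi|\le\iota\tau\sum_l|t-t_l|\,\big(|\psi_\nu|+|\dot\psi_\nu|\big)(t-t_l)\le c\iota .$$
Combining these estimates fixes a constant $c_\nu$ such that
$$|\dot q_\nu|\le c_\nu\big(\iota+\theta\tau^{\nu-1}+\theta^2/\Xi\big),\qquad\liminf_{t\to\infty}q_\nu\ge4\theta-c_\nu\big(\iota+\theta^2/\Xi\big).$$
For small $\iota$, we get $|\dot q_\nu|\le\varepsilon$ at all times and $q_\nu\ge3\theta$ eventually.

Take $\omega':=\omega-q_\nu$ as the disturbance in the second experiment. It satisfies $|\dot\omega'|\le1$, and the output is $(x_1,\omega)$, exactly as in the first experiment. The blind controller therefore produces the input $u$, and by uniqueness the constructed trajectory is the closed-loop solution. Eventually
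$$|u-k\omega'|\ge kq_\nu-|u-k\omega|\ge2k\theta .$$
This contradiction proves (20).

It remains to choose the parameters. First take $\varepsilon=\frac12$, $\tau=4\tau_d$ and
$$\theta=\frac1{4c_\nu}\min\{\ln k,\ \tau^{1-\nu}\}.$$
For large $k$ and small $\tau_d$ we have $\theta\ge1$, $c_\nu\theta\tau^{\nu-1}\le\frac14$ and $\Xi\ge e^{-6}\sqrt k$. So (20) gives the first lower bound.

Next fix $\varepsilon<\frac12$ and take $\theta=(1-2\varepsilon)\ln k$. Then $\Xi=e^{-6}k^{\varepsilon/(1-\varepsilon)}$, so $\theta^2/\Xi\to0$. For each large $k$, (20) applies with a small enough $\tau$. Hence $\gamma(0)\ge(1-2\varepsilon)k\ln k$. Since $\varepsilon$ is arbitrary and $L/k\to1$, the second lower bound follows. ∎

## 5. Examples

Both examples have a single mode and can be evaluated in closed form.

**Example 1 (the factor $L$ is necessary).** Let $\dot x=u-x$, $y=(x,\omega)$, $\phi_u=0$ and $k\ge1$. Consider the convex cost $\phi_y=\frac12(y_1-ky_2)^2$ and the nonconvex cost $\phi_y=\frac12y_1^2-ky_1y_2$. In both cases $\mu=1$, $u_t^*=x_t^*=k\omega_t$, and (7) gives $L\le k+1$.

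For $\omega_t=t$, the error $\xi=x-x_t^*$ satisfies $\dot\xi=(u-u_t^*)-\xi-k$. If $\tilde z$ is bounded, the time average of $\dot\xi$ tends to zero, and so $\limsup|\tilde z|\ge k/\sqrt2$. Since $W\le1/\lambda$, every solution of Problem 1 has
$$c_1\ge\lambda(L-1)/\sqrt2 .$$

**Example 2 (retuning the gradient controller is not enough).** Let
$$\dot x_1=u-x_1,\qquad\dot x_2=x_1-x_2,\qquad y=(x_1,\ x_1-x_2+\omega),$$
with the convex cost of Example 1. Under (3), the closed loop has characteristic polynomial
$$s^3+2s^2+(1+\eta-\eta k)s+\eta .$$
By the Routh–Hurwitz test, stability requires $0<\eta<2/(2k-1)$. The moduli of the roots have product $\eta$. So, for every choice of gain, the decay rate is below $(2/(2k-1))^{1/3}$, which tends to zero as $k\to\infty$. In contrast, Theorem 3.1 with $\mathcal K=0$ gives every rate $\lambda<1$ for all $k$.

## 6. Conclusions

For switched linear plants with a common equilibrium, online optimization is possible under the same average dwell times as stabilization, and with the same supremal rate. The cost enters only through the tracking gain, and our controller attains its optimal order. Without a dwell time, unmeasured switching forces an additional logarithmic factor in the worst case, with an explicit leading constant.

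Our design assumes exact knowledge of $G$ and does not handle constraints. We have not optimized the constant in (12), and the lower bound of Theorem 3.3 concerns a worst-case plant. Open directions include the optimal gain for each individual plant and the case of modes with different equilibria.
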